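\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{program}{Program}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Os}{O^*}
\newcommand{\wh}{\widehat}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\Tr}{Tr}

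\title{An Encoder Suffices:\\ Learning Polynomial and Deep Transformations of Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to learn the distribution of $f(x)$, where $x\sim\cN(0,I_r)$ is unobserved and $f:\R^r\to\R^d$ is unknown. Chen, Li, Li and Zhang solved this problem for smoothed polynomials that are quadratic or of constant rank, when the outputs outnumber the monomials.

Our first main result is a worst-case one. Every constant-degree polynomial transformation is learnable in polynomial time, provided that some constant-degree polynomial approximately inverts it. The algorithm is not given this encoder and never finds it. As a consequence, an arbitrary transformation of constant degree becomes learnable once its linear coefficients are perturbed at scale $\rho$ and $d\ge(r/\rho)^{2+\gamma}$, for any fixed $\gamma>0$. There is no rank assumption, and the exponent does not depend on the degree.

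Our second main result goes beyond polynomials. The same perturbation makes every sufficiently smooth generator with $\poly(r/\rho)$ outputs learnable in quasipolynomial time. This includes constant-depth tanh and GELU networks with worst-case, norm-bounded weights. For wide networks with smooth leaky activations, perturbing the existing weights is enough.

In each case the algorithm outputs a sampler with inverse-polynomial Wasserstein error. It consists of one convex program, one linear regression, and Langevin dynamics.
\end{abstract}

\section{Introduction}

A generative network turns a Gaussian seed $x\in\R^r$ into a data point $f(x)\in\R^d$. A learner sees only the data points and must produce new ones. There is strong evidence that this is hard in the worst case, even for small networks \cite{CLLM22,CLL22}.

Chen, Li, Li and Zhang \cite{CLLZ22} showed that the picture changes when $f$ is a slightly perturbed polynomial map and $d$ is much larger than $r$. They learn quadratic forms when $d\ge\widetilde\Omega(r^2)$, and forms of odd degree $\omega$ and constant rank $\ell$ when $d\ge r^{\Omega(\omega\ell)}$. They interpret this as a blessing of dimensionality, since each output gives one more view of the seed.

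In both results, the outputs must be numerous enough to span \emph{all} forms of degree $\omega$. This requirement grows exponentially with the degree. It has no analogue for non-polynomial networks, and \cite{CLL22} point out that it is unclear how the method could handle other activations. This leaves the following question open.
\begin{center}
\emph{Does a high-dimensional output make a smoothed generator learnable, whatever its degree?}
\end{center}

\subsection{Our Contributions}

We answer this question affirmatively, through a deterministic condition. The outputs need not span the polynomials in the seed. It is enough that the seed can be approximately read off from them.

\paragraph{A worst-case algorithm for generators with an encoder.}

\begin{theorem}[Informal, see Theorem~\ref{thm:encoder}]\label{thm:i1}
Let $f:\R^r\to\R^d$ and $g:\R^d\to\R^r$ be unknown polynomial maps of constant degree with polynomially bounded coefficients, such that $\E|g(f(x))-x|^2\le d^{-\Omega(1)}$. Then the law of $f(x)$ is learnable to any inverse-polynomial Wasserstein error in time $\poly(d)$.
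\end{theorem}

Here $f$ is not random, its rank is unrestricted, and $d$ can be as small as $r$. For example, $f$ may be any composition of a constant number of polynomial additive coupling layers and polynomially conditioned affine injections.

\paragraph{Smoothed polynomials of every degree.} A small random perturbation creates an encoder.

\begin{theorem}[Informal, see Theorem~\ref{thm:poly}]\label{thm:i2}
Take any normalized polynomial map of constant degree and add to each output a random linear function of norm about $\rho$. If $d\ge(r/\rho)^{2+\gamma}$ for a constant $\gamma>0$, then with high probability the result is learnable to any inverse-polynomial Wasserstein error in time $\poly(d)$.
\end{theorem}

Thus the nearly quadratic dependence on $r$ that \cite{CLLZ22} obtain for degree two suffices for every degree. For homogeneous perturbations of odd degree $\omega$, which have no linear term, we show that about $r^{(\omega+3)/2}/\rho^2$ outputs suffice, again at any rank. This is roughly the square root of the number of monomials.

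\paragraph{Deep networks.} Since the number of outputs no longer depends on the degree, we can let the degree grow and treat non-polynomial generators.

\begin{theorem}[Informal, see Theorem~\ref{thm:deep}]\label{thm:i3}
With high probability, the following are learnable to any inverse-polynomial Wasserstein error in time $d^{\polylog d}$.
\begin{enumerate}
\item Any smooth generator with $d\ge(r/\rho)^{10}$ outputs, after the linear perturbation of Theorem~\ref{thm:i2}. This covers norm-bounded networks of constant depth and arbitrary hidden widths, with activations such as tanh, softplus, GELU or sine.
\item Any norm-bounded network of constant depth $m$, with smooth leaky activations and layers of width at least $(r/\rho)^{O(m)}$, after its own weights are perturbed at scale $\rho$.
\end{enumerate}
\end{theorem}

In network terminology, the first part adds a small random skip connection from seed to output. The second part leaves the architecture unchanged.

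\paragraph{Scope.} Unlike \cite{CLLZ22}, we learn improperly. The output is a sampler, and we do not recover the parameters of $f$. The number of outputs we need is polynomial in $1/\rho$, whereas theirs is logarithmic. The exponents in our running times are large, and ReLU activations are not covered.

\section{Generative Model and Learning Goal}\label{sec:model}

Throughout, $x\sim\cN(0,I_r)$ and $0<\rho\le1$. We write $|\cdot|$ for the Euclidean norm, $\norm\cdot$ for the Frobenius norm of a tensor, and $D^jF$ for the tensor of $j$-th derivatives of $F$. A \emph{standard} matrix or tensor has independent $\cN(0,1)$ entries.

\begin{definition}[Learning]
An algorithm \emph{learns $\mu$ to error $\varepsilon$ in time $T$} if, given independent samples from $\mu$, it runs in time $T$ and with probability at least $0.9$ outputs a sampler with running time $T$ whose law $\wh\mu$ satisfies $W_1(\mu,\wh\mu)\le\varepsilon$. To learn $f$ means to learn the law of $f(x)$.
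\end{definition}

We count arithmetic operations on real numbers and treat eigendecomposition as a polynomial-time primitive. The learner knows $r$ and the numerical parameters in each statement.

\begin{definition}[Smoothed generators]\label{def:smoothed}
Fix a \emph{base generator} $\bar f:\R^r\to\R^d$. Its \emph{$\rho$-linear smoothing} is $\bar f(x)+\rho Gx/\sqrt r$, where $G\in\R^{d\times r}$ is standard. Its \emph{$\rho$-smoothing in degree $\omega$} has coordinates $\bar f_i(x)+\rho r^{-\omega/2}\ip{G_i,x^{\otimes\omega}}$, where the $G_i$ are independent standard tensors.
\end{definition}

An independent perturbation of the other coefficients can be absorbed into the base generator.

\begin{definition}[Smooth functions]
For $\Lambda\ge1$, a scalar function $F$ is \emph{$\Lambda$-smooth} if $|F(0)|\le\Lambda$ and $\norm{D^jF}\le(\Lambda j)^{\Lambda j}$ everywhere, for all $j\ge1$.
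\end{definition}

The identity and the activations named in Theorem~\ref{thm:i3} are $O(1)$-smooth. Call the weights of a network \emph{$\Lambda$-bounded} if every row has $\ell_2$ norm at most $\Lambda$ in the first layer and $\ell_1$ norm at most $\Lambda$ in later layers. By the chain rule \eqref{eq:chain} below, each output of a constant-depth network with bounded weights, bounded biases and $O(1)$-smooth activations is $O(1)$-smooth.

\begin{definition}[Smoothed leaky networks]\label{def:deep}
Let $u_0=(1,x)$ and $n_0=r+1$. A \emph{$\rho$-smoothed leaky network} of depth $m$ and widths $n_1,\dots,n_m=d$ is $f=u_m$, where
\[
u_l=\sigma_l\bigl((\overline W_l+\rho\, G_l/\sqrt{n_{l-1}})\,u_{l-1}+b_l\bigr)\in\R^{n_l}.
\]
The $G_l$ are independent and standard. The $\overline W_l$ are arbitrary $\Lambda$-bounded weights, and the biases have entries in $[-\Lambda,\Lambda]$. Each $\sigma_l$ is $\Lambda$-smooth, satisfies $\sigma_l'\ge1/\Lambda$, and acts coordinatewise.
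\end{definition}

\section{Technical Overview}

\paragraph{Smoothing creates an encoder.} If $f=\bar f+\Gamma x$ for a tall random matrix $\Gamma$, then $\Gamma^+f(x)=x+\Gamma^+\bar f(x)$. The last term is small because $\bar f$ is independent of $\Gamma$. An approximate encoder $g$ then becomes exact if we take $w=g(f(x))$ as the seed. In these coordinates the data are $h(w)$ with $g\circ h=\id$, and $w$ has a density $e^{-V}$. Both $h$ and $V$ are extremely close to low-degree polynomials.

This does not yet give an algorithm, since $g$ is unknown. The base generator can be far larger than the perturbation, and fitting an encoder jointly with a decoder is nonconvex. We avoid both by working with objects that do not depend on the choice of seed.

\paragraph{A convex program for the manifold.} If $P$ approximates $h$, the polynomial $Q(u)=|u-P(g(u))|^2$ has nearly zero gradient on the data and curves upward in the $d-r$ normal directions. We search for any polynomial with these properties. To keep the search convex, we require that the \emph{sum of the $r+1$ smallest eigenvalues} of its Hessian be large. Since the gradient nearly vanishes along the manifold, $r$ eigenvalues are forced to be near zero. The Hessian therefore reveals the projector $\Pi$ onto the tangent space, and two Newton steps reveal the displacement of a nearby point from the manifold.

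\paragraph{The score is polynomial in the point and its tangent projector.} Add Gaussian noise of small width $s$ to the data. The score at a point $y$ is a restoring force $-y_\perp/s^2$ plus a term of order one. The first part is known from the previous step. The second part carries the density along the manifold. It involves the inverse of the $r\times r$ matrix $Dh^\top Dh$, so it need not be close to a low-degree polynomial in $y$. We show that it is close to a low-degree polynomial in the \emph{pair} $(y,\Pi)$, quadratic in $\Pi$. Linear regression on these features learns it.

\paragraph{Sampling.} A Lipschitz image of a Gaussian satisfies a log-Sobolev inequality. Langevin dynamics with the learned score, started at one fresh data point, therefore forgets that point in polynomial time.

\paragraph{Roadmap.} Sections~\ref{sec:related} and~\ref{sec:prelim} contain related work and preliminaries. Section~\ref{sec:core} analyzes the algorithm under a deterministic assumption, and Section~\ref{sec:boost} derives that assumption from an approximate encoder. Section~\ref{sec:smoothed} constructs encoders for smoothed generators. Section~\ref{sec:final} combines these pieces.

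\section{Related Work}\label{sec:related}

\paragraph{Learning generative networks.} The closest work is \cite{CLLZ22}, which followed the moment-based approach of \cite{LD20}. Other algorithms treat one-layer ReLU generators \cite{WDS19}, random sparse networks \cite{ABGM14}, or hierarchical generators whose intermediate resolutions are observed \cite{AL21}. The effect of invertibility on the representational complexity of encoders is studied in \cite{PR21}. The idea that transposed weights approximately invert a random network appears in \cite{ABGM14,ALM15}. Section~\ref{sec:smoothed} applies it to the perturbation alone.

\paragraph{Learning by score matching.} Our regression is denoising score matching \cite{Vin11}. Score matching has given efficient estimators for exponentials of polynomials \cite{PRS23} and algorithms for Gaussian mixtures \cite{CKS24,GKL24}. Our sampling analysis uses the Girsanov argument of \cite{CCL23} and the data-based initialization of \cite{KV24}. The starting point matters, since an $L^2$-accurate score does not suffice from a general initialization \cite{CCSW26}.

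\paragraph{Manifolds.} The small-noise expansion of the score near a manifold is known. In particular, \cite{LSHH25} show that geometry enters at order $s^{-2}$ and density at order one. Lemma~\ref{lem:score} is a version with polynomial error bounds, in a form that exposes a small linear hypothesis class. Fitting polynomial equations to samples is also well studied \cite{BKSW18,GMSS25,Tam26}, with the support as the object of interest. Nonparametric manifold fitting, as in \cite{FILN23}, takes time at least exponential in the intrinsic dimension.

\section{Preliminaries}\label{sec:prelim}

We write $\Ball_R$ for the closed ball of radius $R$ about the origin, $F_\#\nu$ for a pushforward measure, and $\E[X;\cE]$ for $\E[X1_\cE]$.

\subsection{Polynomials and Derivatives}

For a polynomial map $p:\R^n\to\R^m$, define the \emph{local norm}
\[
\norm p_{u,\varrho}=\sum_{i\le m}\sum_\alpha\frac{|\partial^\alpha p_i(u)|}{\alpha!}\varrho^{|\alpha|}.
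\]
The next fact follows from Taylor expansion at $u$ and Cauchy's estimates.

\begin{fact}\label{fact:local}
The local norm is submultiplicative on scalar polynomials. Moreover:
\begin{enumerate}
\item If $\norm g_{u,\varrho}\le H$ and $t\le1$, then $\norm{p\circ g}_{u,t\varrho}\le\norm p_{g(u),tH}$.
\item If $|v-u|\le\varrho/2$ and $j\le3$, then $\norm{D^jp(v)}\le O(n/\varrho)^j\norm p_{u,\varrho}$.
\item If $|p|\le H$ on the complex ball of radius $\tau$ about $u$, then $\norm p_{u,\tau/(2n^2)}\le2mH$.
\item $\norm p_{u,\varrho}\le\sqrt m\sum_j(\varrho\sqrt n)^j\norm{D^jp(u)}$.
\end{enumerate}
\end{fact}

Fa\`a di Bruno's formula gives
\begin{equation}\label{eq:chain}
\norm{D^j(H\circ F)}\le\sum_{\mathcal P}\norm{(D^{|\mathcal P|}H)\circ F}\prod_{I\in\mathcal P}\norm{D^{|I|}F},
\end{equation}
where $\mathcal P$ ranges over the at most $j^j$ partitions of $\{1,\dots,j\}$. The bound remains valid under either one of two changes:
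\begin{enumerate}
\item[(a)] each $D^iF$ is measured in operator norm, as a linear map on $i$-tensors;
\item[(b)] $H$ is scalar and each $D^iH$ is measured by its norm as a multilinear form.
\end{enumerate}

\subsection{Probability and Learning}

If $F=\sum_iF_i$ is the Hermite decomposition by degree of a vector-valued map, then
\begin{equation}\label{eq:hermite}
\E\norm{D^jF(x)}^2=\sum_i i(i-1)\cdots(i-j+1)\,\E|F_i(x)|^2.
\end{equation}
By hypercontractivity, a polynomial map of constant degree exceeds $t$ times its $L^2$ norm with probability $O(\exp(-t^{\Omega(1)}))$, and its $L^p$ norms are comparable for constant $p$. For independent centered vectors $X_i$ in a Hilbert space and $p\ge2$, the Marcinkiewicz--Zygmund inequality gives
\begin{equation}\label{eq:mz}
\Bigl\|\sum_iX_i\Bigr\|_{L^p}\le O(\sqrt p)\Bigl(\sum_i\norm{X_i}_{L^p}^2\Bigr)^{1/2}.
\end{equation}

A measure $\pi$ satisfies $\mathrm{LSI}(C)$ if $\mathrm{Ent}_\pi(\phi^2)\le2C\,\E_\pi|\nabla\phi|^2$ for all smooth $\phi$.

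\begin{fact}[See \cite{BGL14}]\label{fact:lsi}
A standard Gaussian conditioned on a ball satisfies $\mathrm{LSI}(1)$. A $K$-Lipschitz pushforward multiplies the constant by $K^2$, and convolution adds constants. If $\pi$ satisfies $\mathrm{LSI}(C)$, then running $dY=\nabla\log\pi(Y)\,dt+\sqrt2\,dW$ for time $t$ contracts $\KL(\cdot\|\pi)$ by $e^{-2t/C}$.
\end{fact}

\begin{fact}[\cite{GJ95}]\label{fact:vc}
Suppose a family of sets has $K$ real parameters, and membership can be decided with $t$ arithmetic operations and comparisons. Then its VC dimension is $O(Kt)$.
\end{fact}

\begin{fact}[{\cite[Theorem 11.3]{GKKW02}}]\label{fact:ls}
Let $(X,Y)$ satisfy $|Y|\le H$, let $\phi(X)=\E[Y|X]$, and let $\mathcal H$ be a $K$-dimensional linear space of functions. Let $\wh\phi$ be the least-squares fit in $\mathcal H$ to $N$ samples, truncated to $[-H,H]$. Then
\[
\E(\wh\phi(X)-\phi(X))^2\le O(H^2K\log N/N)+8\inf_{\psi\in\mathcal H}\E(\psi(X)-\phi(X))^2.
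\]
\end{fact}

\section{Learning Distributions with a Polynomial Chart}\label{sec:core}

In this section $\mu$ is a distribution on $\R^d$. By appending a zero coordinate if necessary, we assume $d>r$.

\begin{assumption}\label{as:chart}
Let $k\ge1$, $L\ge d+k^2$, $\eta=L^{-C_0}$ and $\beta=\eta^{k^2}$. The distribution $\mu$ is supported on $\Ball_L$ and satisfies $\mathrm{LSI}(L)$. There are a compact set $\cG\subset\R^r$ with open $1/L$-neighborhood $\Omega$, a smooth map $h:\Omega\to\R^d$, a measure $\nu=e^{-V(w)}dw$ on $\Omega$ with $V$ smooth, and polynomial maps $g,P,P_V$ of degree at most $k$, such that:
\begin{enumerate}
\item (Chart) $h_\#\nu\le\mu$ and $\nu(\cG)\ge1-\beta$.
\item (Smoothness) On $\Omega$, the tensors $Dh,D^2h,D^3h,DV,D^2V$ have norm at most $L$.
\item (Encoder) On $\Omega$, $g(h(w))=w$ and $\norm g_{h(w),1/L}\le L$.
\item (Approximation) Each of $P-h$, \ $D^2P-D^2h$, \ $P_V-\nabla V$ and $X(w)=(\norm P_{w,1/L}-L)_+$ has $L^2(\nu)$ norm at most $\eta$.
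\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:core}
There are absolute constants $C_0,L_0$ and an algorithm which, given $r,k$ and $L\ge L_0$, learns any $\mu$ satisfying Assumption~\ref{as:chart} to error $1/L$ in time $L^{O(k^2)}$. It succeeds with probability at least $0.95$.
\end{theorem}

\paragraph{Section overview.} We fit the manifold in Section~\ref{sec:fit} and extract its local geometry in Section~\ref{sec:geom}. We expand the score in Section~\ref{sec:score}, learn it in Section~\ref{sec:reg}, and sample in Section~\ref{sec:sample}.

Set $s=L^{-C_1}$ and $N=L^{C_2k^2}$, for absolute constants $1\ll C_1\ll C_2\ll C_0\ll L_0$. The notation $\Os(\cdot)$ hides a factor $L^c$, where $c$ is an absolute constant \emph{independent of $C_0,C_1,C_2$}. In particular, a quantity that is $\Os(s)$ is smaller than any needed power of $1/L$.

Since $h_\#\nu\le\mu$, we can realize $u\sim\mu$ so that, on an event of probability $\nu(\Omega)$, we have $u=h(w)$ with $w$ distributed according to $\nu$. On this event we call $u$ \emph{charted}.

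\subsection{A Convex Program for the Manifold}\label{sec:fit}

Let $\varrho=L^{-3}$. Let $\lambda(H)$ be the sum of the $r+1$ smallest eigenvalues of a symmetric matrix $H$. This function is concave, so the following program is convex.

\begin{program}[\textsc{Manifold Fitting}]\label{prog}
Over polynomials $Q:\R^d\to\R$ of degree at most $2k^2$, minimize the average, over $N$ samples $u\sim\mu$, of
\[
\ell_Q(u)=|\nabla Q(u)|+\bigl(2-\lambda(D^2Q(u))\bigr)_++\bigl(\norm Q_{u,\varrho}-8L^4\bigr)_+.
\]
\end{program}

Call $u$ \emph{regular for $Q$} if $|\nabla Q(u)|\le s^4$, $\norm Q_{u,\varrho}\le9L^4$, and $D^2Q(u)$ has at least $d-r$ eigenvalues that are at least $1/L$.

\begin{lemma}\label{lem:fit}
With probability $0.99$, in time $L^{O(k^2)}$ we find $\wh Q$ such that $u\sim\mu$ is regular for $\wh Q$ with probability at least $1-3s^4$.
\end{lemma}

\begin{proof}
We first exhibit a good solution. Let $F=\id-P\circ g$ and $Q^*=|F|^2$, and consider $u=h(w)$. By Fact~\ref{fact:local}, $\norm{P\circ g}_{u,\varrho}\le\norm P_{w,1/L}\le L+X$. Hence $\norm F_{u,\varrho}\le2L^2+X$ and $\norm{Q^*}_{u,\varrho}\le8L^4+2X^2$. We also have $F(u)=h(w)-P(w)$ and
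\[
\nabla Q^*=2\,DF^\top F,\qquad D^2Q^*=2\,DF^\top DF+2\sum_iF_i\,D^2F_i.
\]
The matrix $DF$ acts as the identity on $\ker Dg$, which has dimension at least $d-r$. So $\lambda(2DF^\top DF)\ge2$. Altogether,
\[
\ell_{Q^*}(h(w))\le\Os\bigl((1+X)\,|h(w)-P(w)|\bigr)+2X^2,
\]
and the integral of this against $\nu$ is $\Os(\eta)$. All samples are charted with probability at least $1-N\beta$. By Markov's inequality, $Q^*$ has objective value at most $s^8$ with probability $0.995$.

Since $Q^*$ has local norm at most $9L^4$ at some point of $\Ball_L$, its coefficients are $L^{O(k^2)}$. The subgradient method therefore finds $\wh Q$ of value at most $2s^8$ in time $L^{O(k^2)}$.

If $\ell_{\wh Q}(u)\le s^4$, then the $(r+1)$-st smallest eigenvalue of $D^2\wh Q(u)$ is at least $1/(r+1)$, and $u$ is regular. So at most a $2s^4$ fraction of the samples is irregular. Regularity can be decided with $L^{O(k^2)}$ operations, counting eigenvalues by Descartes' rule of signs. By Fact~\ref{fact:vc} and uniform convergence, this fraction is within $s^4$ of the true probability, with probability $0.995$.
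\end{proof}

From now on we fix such a $\wh Q$ and use fresh samples.

\subsection{Tangent Spaces and Normal Displacements}\label{sec:geom}

We need to know that slightly moving a typical point leaves it typical.

\begin{lemma}\label{lem:shift}
Let $\varphi$ be defined on the $1/(2L)$-neighborhood of $\cG$, with $|\varphi-\id|+\norm{D\varphi-I}=\Os(s)$. Then $\varphi_\#(\nu|_\cG)\le2\nu$.
\end{lemma}

\begin{proof}
Two points of $\cG$ with the same image are at distance $\Os(s)$. The map $\varphi-\id$ is a contraction on the segment joining them, so they coincide. The claim now follows by changing variables, since $\det D\varphi=1+\Os(s)$ and $|V\circ\varphi-V|=\Os(s)$.
\end{proof}

Let $y=u+s\xi$ with $\xi\sim\cN(0,I_d)$. Let $\cE$ be the event that $u$ is charted, $w\in\cG$ and $|\xi|\le L$. Then $\Pr[\cE^c]\le2\beta$. Differentiating $g\circ h=\id$ gives $Dg\,Dh=I$, so the pseudoinverse $Dh^+$ and its derivative are $\Os(1)$. On $\cE$ define
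\[
w_0=w+s\,Dh(w)^+\xi,\qquad u_0=h(w_0),\qquad J=Dh(w_0),
\]
and let $\Pi$ be the orthogonal projector onto the range of $J$. By Taylor's theorem, $y-u_0=s(I-Dh(w)Dh(w)^+)\xi+\Os(s^2)$. Therefore
\begin{equation}\label{eq:split}
|y-u_0|\le sL+\Os(s^2),\qquad y_\parallel:=\Pi(y-u_0)=\Os(s^2).
\end{equation}
Let $y_\perp=(I-\Pi)(y-u_0)$.

We estimate $\Pi$ and $y_\perp$ from $y$ alone. Write $H(v)=D^2\wh Q(v)$. Let $H^\dagger(v)$ be the pseudoinverse of the matrix obtained from $H(v)$ by zeroing its $r$ smallest eigenvalues. Set
\[
y_1=y-H^\dagger(y)\nabla\wh Q(y),\qquad
\wh y_\perp=H^\dagger(y_1)\bigl(\nabla\wh Q(y_1)+H(y_1)(y-y_1)\bigr),
\]
and reset $\wh y_\perp$ to zero if its norm exceeds $2sL$. Let $\wh\Pi(y)$ be the projector onto the bottom $r$ eigenvectors of $H(y_1)$.

\begin{lemma}\label{lem:geom}
On $\cE$, except with probability $\Os(s^4)$, we have $\wh\Pi=\Pi+\Os(s^2)$ and $\wh y_\perp=y_\perp+\Os(s^3)$.
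\end{lemma}

\begin{proof}
For fixed $\xi$, apply Lemma~\ref{lem:shift} to $w\mapsto w_0$ and to each map $w\mapsto w_0+s^2e_i$. Except with probability $\Os(s^4)$, the point $u_0$ and all the points $h(w_0+s^2e_i)$ are regular. Suppose this holds.

The first three derivatives of $\wh Q$ are then $\Os(1)$ within distance $\varrho/2$ of $u_0$. Thus
\[
\nabla\wh Q(h(w_0+s^2e_i))-\nabla\wh Q(u_0)=s^2H(u_0)Je_i+\Os(s^4).
\]
The left side has norm at most $2s^4$, so $H(u_0)\Pi=\Os(s^2)$.

Let $\delta\in\{s,s^2\}$ and $|v-u_0|=\Os(\delta)$. Then $H(v)\Pi=\Os(\delta)$, and the top $d-r$ eigenvalues of $H(v)$ are at least $1/(2L)$. So $H^\dagger(v)=\Os(1)$, and $H^\dagger(v)H(v)$ is an orthogonal projector of rank $d-r$ whose product with $\Pi$ is $\Os(\delta)$. Since $I-\Pi$ has the same rank, we get the first estimate below. The second is Taylor's theorem.
\[
H^\dagger(v)H(v)=I-\Pi+\Os(\delta),\qquad \nabla\wh Q(v)=H(v)(v-u_0)+\Os(\delta^2).
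\]
Taking $v=y$ and $\delta=s$ gives $y_1-u_0=y_\parallel+\Os(s^2)=\Os(s^2)$. We may therefore take $v=y_1$ and $\delta=s^2$. This gives the claim for $\wh\Pi$, and
\[
\wh y_\perp=H^\dagger(y_1)H(y_1)(y-u_0)+\Os(s^4)=y_\perp+\Os(s^3).
\]
By \eqref{eq:split}, no reset occurs.
\end{proof}

\subsection{Structure of the Score}\label{sec:score}

Let $\pi$ be the law of $y$ and let $S=\nabla\log\pi$. Differentiating the convolution gives $S(y)=\E[Z\mid y]$, where $Z=(u-y)/s^2=-\xi/s$.

Conditioning on a likely event barely changes $S$. Let $\cF\subseteq\{|\xi|\le2L\}$ satisfy $\Pr[\cF^c]\le2\beta$, and let $S_\cF(y)=\E[Z\mid y,\cF]$, set to zero where undefined. Then $S-S_\cF=\E[(Z-S_\cF)1_{\cF^c}\mid y]$, so
\begin{equation}\label{eq:cond}
\E|S-S_\cF|^2=\Os(\sqrt\beta/s^2)\le s^2.
\end{equation}

For a projector $\Pi$, a matrix $B\in\R^{r\times d}$, a vector $v\in\R^r$ and a bilinear map $K:\R^r\times\R^r\to\R^d$, define
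\[
\cA(\Pi,B,v,K)=\E_{\zeta\sim\cN(0,\Pi)}\Bigl[\tfrac12K(B\zeta,B\zeta)-\ip{v,B\zeta}\,\zeta-\tfrac12\ip{\zeta,K(B\zeta,B\zeta)}\,\zeta\Bigr].
\]
By Wick's formula, $\cA$ is a polynomial of degree at most two in each of $\Pi$ and $B$. It is linear in $(v,K)$.

\begin{lemma}\label{lem:score}
Let $\cA_0=\cA(\Pi,Dg(u_0),\nabla V(w_0),D^2h(w_0))$. Then
\[
\E\bigl[\,|S(y)+y_\perp/s^2-\cA_0|^2;\ \cE\,\bigr]=\Os(s^2).
\]
\end{lemma}

\begin{proof}
Let $\cF$ be the event that $u$ is charted and $|\xi|\le2L$. By \eqref{eq:cond}, it suffices to show that $S_\cF(y)=-y_\perp/s^2+\cA_0+\Os(s)$ for each outcome in $\cE$. Fix such an outcome, and with it $y$ and $w_0$.

We have $s^2S_\cF(y)=\E_t[h(w_0+t)]-y$, where $t$ has density proportional to
\[
\exp\bigl(-V(w_0+t)-|y-h(w_0+t)|^2/2s^2\bigr)
\]
on $\mathcal D=\{t:w_0+t\in\Omega,\ |y-h(w_0+t)|\le2sL\}$. On $\mathcal D$, the encoder gives $t=g(h(w_0+t))-g(u_0)=\Os(s)$. Conversely, by \eqref{eq:split}, $\mathcal D$ contains every $t$ with $|Jt|\le sL/2$.

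Write $K=D^2h(w_0)$, so that on $\mathcal D$
\[
h(w_0+t)=u_0+Jt+\tfrac12K(t,t)+\Os(s^3).
\]
Substitute this into the density and use $y_\perp\perp Jt$. The density is then proportional to $e^{-|Jt|^2/2s^2}\,(1+\phi_1(t)+\phi_2(t)+\Os(s^2))$, where
\[
\phi_1(t)=-\ip{\nabla V(w_0),t}+\frac{\ip{y_\parallel,Jt}}{s^2}-\frac{\ip{Jt,K(t,t)}}{2s^2},\qquad
\phi_2(t)=\frac{\ip{y_\perp,K(t,t)}}{2s^2}.
\]
The function $\phi_1$ is odd, $\phi_2$ is even, and both are $\Os(s)$ on $\mathcal D$.

Because $Dg(u_0)J=I$, the Gaussian factor is the law of $t=s\,Dg(u_0)\zeta$ for $\zeta\sim\cN(0,\Pi)$, and then $Jt=s\zeta$. This Gaussian has mass at most $e^{-L^2/16}$ outside $\mathcal D$. We may thus integrate the polynomial terms over all of $\R^r$ at negligible cost. By parity,
\[
\E_t[h(w_0+t)]-u_0=\E_\zeta\bigl[Jt\,\phi_1(t)+\tfrac12K(t,t)\bigr]+\Os(s^3)=y_\parallel+s^2\cA_0+\Os(s^3).
\]
Subtract $y-u_0=y_\parallel+y_\perp$ and divide by $s^2$.
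\end{proof}

\subsection{Learning the Score}\label{sec:reg}

Let $\mathcal H$ be the space of functions of $y$ that are polynomials in $(y,\wh\Pi(y))$, of degree at most $3k^2$ in $y$ and at most two in $\wh\Pi(y)$. Its dimension is $L^{O(k^2)}$. Draw $N$ fresh pairs $(u,y)$. For each coordinate, regress the label $(u-y+\wh y_\perp)/s^2$ on $\mathcal H$ by least squares and truncate the fit to $[-3L/s,3L/s]$. Call the result $\wh\cA$, and let
\[
\wh S(y)=\wh\cA(y)-\wh y_\perp/s^2.
\]

\begin{lemma}\label{lem:reg}
With probability $0.98$, $\E_{y\sim\pi}|\wh S(y)-S(y)|^2=\Os(s^2)$.
\end{lemma}

\begin{proof}
Every coordinate of
\[
\cA^*(y)=\cA\bigl(\wh\Pi(y),\,Dg(y),\,P_V(g(y)),\,D^2P(g(y))\bigr)
\]
lies in $\mathcal H$. For fixed $|\xi|\le L$, the map $w\mapsto g(h(w)+s\xi)$ satisfies the hypothesis of Lemma~\ref{lem:shift}. So replacing $P_V$ and $D^2P$ by $\nabla V$ and $D^2h$ changes $\cA^*$ by $\Os(\eta)$ in $L^2$ on $\cE$.

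After this replacement, the expression is always $\Os(1)$ on $\cE$. It is within $\Os(s)$ of $\cA_0$ when the conclusion of Lemma~\ref{lem:geom} holds, because $y-u_0$ and $g(y)-w_0$ are $\Os(s)$. Likewise, $(\wh y_\perp-y_\perp)/s^2$ is $\Os(s)$ when that conclusion holds. It is $\Os(1/s)$ on the exceptional event, which has probability $\Os(s^4)$. By Lemma~\ref{lem:score} and \eqref{eq:cond},
\[
\E\bigl[\,|\cA^*-S_\cE-\wh y_\perp/s^2|^2;\ \cE\,\bigr]=\Os(s^2).
\]

With probability at least $1-2N\beta$, every training pair lies in $\cE$. Conditioned on this, the pairs are independent, the labels have norm at most $3L/s$, and the regression function is $S_\cE+\wh y_\perp/s^2$. Fact~\ref{fact:ls} and Markov's inequality give $\E[|\wh S-S_\cE|^2;\cE]=\Os(s^2)$ with probability $0.99$. Both functions are $\Os(1/s)$ everywhere, so $\cE^c$ contributes negligibly. Apply \eqref{eq:cond} once more to conclude.
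\end{proof}

\subsection{Sampling and Proof of Theorem~\ref{thm:core}}\label{sec:sample}

The learner stores $\wh S$ and one fresh point $Y_0\sim\pi$. The sampler starts at $Y_0$ and repeats
\[
Y\leftarrow Y+\tau\wh S(Y)+\sqrt{2\tau}\,\xi,\qquad\xi\sim\cN(0,I_d),
\]
for $T/\tau$ steps, where $T=1+L^2$ and $\tau=\Theta(s^{10})$. It returns the projection of the last iterate onto $\Ball_L$.

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Let $Y_t$ solve $dY=S(Y)\,dt+\sqrt2\,dW$ from $Y_0$. This process is stationary. We have $\E|S|^2\le d/s^2$. Also $S$ is $\Os(s^{-4})$-Lipschitz, since $DS=-I/s^2+\mathrm{Cov}(u\mid y)/s^4$.

Let $\bar t$ be $t$ rounded down to a multiple of $\tau$. Then $\E|Y_t-Y_{\bar t}|^2=\Os(\tau)$, so $\E|S(Y_t)-S(Y_{\bar t})|^2=\Os(s^2)$. Let $p_t$ be the law of $Y_t$ given $Y_0$, and let $\wh p$ be the law of the last iterate given $Y_0$. Girsanov's theorem and Lemma~\ref{lem:reg} give
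\[
\E\,\KL(p_T\|\wh p)\le\frac14\int_0^T\E|S(Y_t)-\wh S(Y_{\bar t})|^2\,dt=\Os(s^2).
\]

It remains to show that $p_T$ is close to $\pi$. Since $\pi=\E p_1$, it minimizes $\E\,\KL(p_1\|\cdot)$ over fixed distributions. The process with constant drift $-Y_0$, started at $Y_0$, has law $\cN(0,2I)$ at time one. Comparing with it by Girsanov's theorem gives
\[
\E\,\KL(p_1\|\pi)\le\E\,\KL(p_1\|\cN(0,2I))\le\frac14\int_0^1\E|S(Y_t)+Y_0|^2\,dt=\Os(s^{-2}).
\]
By Fact~\ref{fact:lsi}, $\pi$ satisfies $\mathrm{LSI}(2L)$. Hence $\E\,\KL(p_T\|\pi)\le e^{-L}\,\Os(s^{-2})\le s^2$.

By Pinsker's and Markov's inequalities, $\wh p$ is within $\Os(s)$ of $\pi$ in total variation with probability $0.99$ over $Y_0$. After projecting onto $\Ball_L$, the Wasserstein distance to $\mu$ is at most $2L\cdot\Os(s)+s\sqrt d\le1/L$. The failure probabilities sum to less than $0.05$.
\end{proof}

\section{From Approximate Encoders to Polynomial Charts}\label{sec:boost}

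Suppose $g\circ f=\id+\Delta$ with $\Delta$ small, and let $\Psi$ be an inverse of $\id+\Delta$ on a region $\Omega$. Let $\mu$ be the law of $f(x)$ with $x$ conditioned on a ball containing $\Psi(\Omega)$. We use the chart
\begin{equation}\label{eq:chart}
h=f\circ\Psi,\qquad V=U\circ\Psi+\text{const},\qquad U(x)=\tfrac12|x|^2+\log\det(I+D\Delta(x)).
\end{equation}
The constant is chosen so that $\Psi_\#\nu$ is the conditioned Gaussian restricted to $\Psi(\Omega)$. Then $h_\#\nu\le\mu$ and $g\circ h=\id$. If $f$ and $Df$ are polynomially bounded on the ball, then $\mu$ has polynomially bounded support and log-Sobolev constant, by Fact~\ref{fact:lsi}. We verify the rest of Assumption~\ref{as:chart} in two settings.

\subsection{Polynomial Generators}

\begin{theorem}\label{thm:encoder}
Fix constants $\omega\in\mathbb N$ and $a,\gamma>0$, and let $d\ge r$ be sufficiently large. Let $f:\R^r\to\R^d$ and $g:\R^d\to\R^r$ be unknown polynomial maps of degree at most $\omega$, with coefficients at most $d^a$ in magnitude, such that $\E|g(f(x))-x|^2\le d^{-\gamma}$. Then $f$ is learnable to error $d^{-a}$ in time $d^{O(1)}$.
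\end{theorem}

\begin{proof}
Condition the seed on $\Ball_d$. This changes the law of $f(x)$ by $\exp(-d^{\Omega(1)})$ in both total variation and $W_1$, so it suffices to learn the conditioned law $\mu$. Let $\theta=d^{-\gamma/4}$ and
\[
\cX=\Bigl\{x\in\Ball_{d/2}:\ \sum_{j\ge0}\norm{D^j\Delta(x)}\le\theta\Bigr\},\qquad\cG=(\id+\Delta)(\cX).
\]
By \eqref{eq:hermite}, each $D^j\Delta$ has $L^2$ norm $O(\theta^2)$. By hypercontractivity, $\cX$ has probability $1-\exp(-d^{\Omega(1)})$.

Fix $x\in\cX$. By Taylor expansion, $|\Delta|\le\theta$ and $\norm{D\Delta}\le\theta$ on the complex unit ball about $x$. If $w\in\mathbb C^r$ is within $1/2$ of $x+\Delta(x)$, then $z\mapsto w-\Delta(z)$ maps this ball to itself and is a $\theta$-contraction. Hence the polynomials
\[
\Psi_0=\id,\qquad\Psi_{t+1}=\id-\Delta\circ\Psi_t
\]
converge on the complex $1/2$-neighborhood of $\cG$ to a holomorphic map $\Psi$. It satisfies $(\id+\Delta)\circ\Psi=\id$, $\Psi(\cG)=\cX$ and $|\Psi_t-\Psi|\le\theta^t$.

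Use the chart \eqref{eq:chart}. Since $D\Psi=(I+D\Delta(\Psi))^{-1}$,
\[
\partial_iV=\ip{\Psi,\partial_i\Psi}+\Tr\bigl(D\Psi\cdot D^2\Delta(\Psi)[\partial_i\Psi,\cdot]\bigr).
\]
Let $P=f\circ\Psi_t$, and define $P_V$ by the last formula with $\Psi_t$ in place of $\Psi$.

The maps $f,g,\Delta$ have constant degree and polynomially bounded coefficients. By Cauchy's estimates and Fact~\ref{fact:local}, there is $L=d^{O(1)}$, \emph{independent of $t$}, for which Parts 2 and 3 of Assumption~\ref{as:chart} hold and $X=0$. We may take $L\ge2d^a+2d$. The other three errors in Part 4 are at most $d^{O(1)}\theta^t$ on $\Omega$, again with an exponent independent of $t$.

A large enough constant $t$ makes these errors at most $\eta$. Then $k$ is constant and $\beta$ is inverse polynomial, so Part 1 holds too. Apply Theorem~\ref{thm:core}.
\end{proof}

\subsection{Smooth Generators}

For the rest of the paper, $n$ is a large parameter, $R=n^{1/10}$ and $M=\lceil\log^2n\rceil$. Say that a map $F$ has \emph{size $\theta$} if, for some $A=\polylog n$,
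\[
\norm{D^jF}\le\theta A^{j+1}\quad\text{on }\Ball_R,\text{ for all }0\le j\le2M.
\]

\begin{theorem}\label{thm:smooth}
Let $r\le R$ and $d\le n^{O(1)}$. Suppose $f:\R^r\to\R^d$ is $n^{O(1)}$-Lipschitz and has size $n^{O(1)}$. Suppose there is a polynomial map $g$ of degree $\polylog n$ such that $g\circ f-\id$ has size $n^{-1/5}$, and $\norm g_{f(x),n^{-O(1)}}\le n^{O(1)}$ for $x\in\Ball_R$. Then for every constant $a$, $f$ is learnable to error $n^{-a}$ in time $n^{\polylog n}$.
\end{theorem}

\begin{proof}
Condition the seed on $\Ball_R$. This changes the law by $e^{-\Omega(R^2)}$ in total variation and $W_1$. For $|w|\le R-1$, let $\Psi(w)$ be the fixed point of the contraction $z\mapsto w-\Delta(z)$ on the unit ball about $w$. Use the chart \eqref{eq:chart} with $\cG=\Ball_{R/2}$. Then $\nu(\cG)\ge1-e^{-\Omega(R^2)}$. The log-ratio of the densities of $\nu$ and $\cN(0,I_r)$ is $O(R|\Delta|+\sqrt r\norm{D\Delta})+o(1)=o(1)$, so
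\begin{equation}\label{eq:dom}
\nu\le2\,\cN(0,I_r).
\end{equation}

\emph{Derivative bounds.} Differentiate $D\Psi=(I+D\Delta(\Psi))^{-1}$ repeatedly. This writes $D^j\Psi$ as a sum of at most $(3j)^j$ tree contractions. Each has at most $2j$ factors $D\Psi$, of operator norm at most $2$. Its other factors are derivatives of $\Delta$, of total order at most $2j$. So $D^j\Psi$ has operator norm $(\polylog n)^j$ for $1\le j\le M$.

The $i$-th derivative of $Y\mapsto\log\det(I+Y)$ has multilinear norm at most $\sqrt r\,2^i\,i!$ when $\norm Y\le1/2$. Version (b) of \eqref{eq:chain} gives $\norm{D^jU}\le n^{O(1)}(\polylog n)^j$ for $j\le M$. Version (a) then gives the same bound for $h$ and $V$.

Choose $\chi:\R\to[0,1]$ equal to one below $1/2$ and zero above $3/4$, with $|\chi^{(i)}|\le O(M)^i$ for $i\le M$. A step function convolved with $M+1$ uniform densities of width $\Theta(1/M)$ will do. Let $F$ be either $h$ or $V$, multiplied by $\chi(|w|^2/R^2)$. This changes nothing on $\Omega$. For some $A=\polylog n$, we now have $\norm{D^jF}\le n^{O(1)}A^j$ on all of $\R^r$, for $j\le M$.

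\emph{Approximation.} Let $F_{\le k}$ be the Hermite truncation of $F$ at degree $k=M+\lceil2A\rceil^4$. For $j\le M/2$, \eqref{eq:hermite} gives
\[
\E\norm{D^j(F-F_{\le k})}^2\le(k-M)^{-M/2}\,\E\norm{D^MF}^2\le n^{O(1)}4^{-M}.
\]
It also gives $\E\norm{D^jF_{\le k}}^2\le n^{O(1)}k^j$ for every $j$. Take $P=F_{\le k}$ in the case of $h$, and $P_V=\nabla F_{\le k}$ in the case of $V$.

Let $L\ge4\sqrt{rk}$. Apply Part 4 of Fact~\ref{fact:local} and split the sum at $j=M/2$. This bounds $\norm P_{w,1/L}$ by $n^{O(1)}$ plus a function of Gaussian $L^2$ norm $n^{O(1)}2^{-M}$, with exponents independent of $L$.

Now choose $L=n^{O(1)}$ large enough, with $L\ge2n^a$. Parts 2 and 3 of Assumption~\ref{as:chart} hold. By \eqref{eq:dom}, all four errors in Part 4 are at most $n^{O(1)}2^{-M}\le\eta$. Part 1 holds because $\beta=e^{-\polylog n}$. Apply Theorem~\ref{thm:core}.
\end{proof}

\section{Smoothed Generators Have Encoders}\label{sec:smoothed}

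In this section and the next, ``with high probability'' means with probability $1-o(1)$ over the smoothing.

\subsection{Smoothed Polynomials}

\begin{lemma}\label{lem:polyenc}
Fix $\omega,a,\gamma$. Let $\bar f$ be a polynomial map of degree at most $\omega$ with $\E|\bar f(x)|^2=O(d)$. Suppose that either
\begin{enumerate}
\item $f$ is the $\rho$-linear smoothing of $\bar f$ and $d\ge(r/\rho)^{2+\gamma}$; or
\item $\omega\ge3$ is odd, $f$ is the $\rho$-smoothing of $\bar f$ in degree $\omega$, and $(r^{(\omega+3)/2}/\rho^2)^{1+\gamma}\le d\le r^a$.
\end{enumerate}
Then with high probability there is $g$ of degree at most three such that $\E_x|g(f(x))-x|^2\le d^{-\Omega(1)}$, and $f,g$ have coefficients $d^{O(1)}$.
\end{lemma}

\begin{proof}
Let $G\in\R^{d\times r}$ be standard, let $F$ be a map independent of $G$ with $\E|F(x)|^2=O(d)$, and let $B=(\kappa G)^+$ for some $\kappa>0$. Since $r=o(d)$, the least singular value of $G$ is at least $\sqrt d/2$ with high probability. In that case $|BF|\le4|G^\top F|/(\kappa d)$. As $\E|G^\top F(x)|^2=O(rd)$, Markov's inequality shows that with high probability
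\begin{equation}\label{eq:lin}
\E_x|BF(x)|^2\le\frac{r\log d}{\kappa^2d}.
\end{equation}

In the first case, take $F=\bar f$, $\kappa=\rho/\sqrt r$ and $g(u)=Bu$. Then $g\circ f-\id=B\bar f$, and \eqref{eq:lin} is $d^{-\Omega(1)}$.

In the second case, write $\omega=2q+1$ and $t=|x|^2/r$. Split each perturbation tensor into its components along the orthonormal tensors $r^{-q/2}e_j\otimes I^{\otimes q}$ and an independent remainder. This gives
\[
f(x)=F(x)+\kappa\,t^q\,Gx,\qquad\kappa=\rho\,r^{-(q+1)/2},
\]
with $F$ and $G$ as above. So $Bf=t^qx+BF$, and \eqref{eq:lin} is again $d^{-\Omega(1)}$.

Let $g(u)=\phi(Bu)$, where $\phi(v)=\bigl(1-\frac q\omega(|v|^2/r-1)\bigr)v$. Then $\phi(t^qx)-x$ equals $x$ times a fixed polynomial in $t$ with a double root at $t=1$. Since $t-1=O(r^{-1/2})$ in every fixed $L^p$, this difference has $L^2$ norm $O(r^{-1/2})=d^{-\Omega(1)}$. Moreover, $|\phi(v+z)-\phi(v)|=O\bigl(|z|(1+|v|^2/r+|z|^2)\bigr)$. By hypercontractivity, the term $z=BF$ thus also contributes $d^{-\Omega(1)}$.

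Finally, a constant-degree polynomial with $L^2$ norm $d^{O(1)}$ has coefficients $d^{O(1)}$, and $B$ has operator norm at most $2/(\kappa\sqrt d)$.
\end{proof}

\subsection{Smoothed Deep Networks}

We pass from pointwise moments to uniform bounds. A random map $F$ has \emph{moment size $\theta$} if, for each $p=r\polylog n$, there is $A=\polylog n$ such that
\[
\bigl(\E\norm{D^jF(x)}^p\bigr)^{1/p}\le\theta A^{j+1}\quad\text{for every fixed }x\in\Ball_{R+1}\text{ and }0\le j\le2M+1.
\]
It is \emph{tame} if this holds with $\theta=1$ for the orders $j\ge1$. We use three rules.
\begin{enumerate}
\item Moment sizes multiply under products, by the Leibniz rule and H\"older's inequality.
\item If $F$ is scalar and tame and $\sigma$ is $\Lambda$-smooth, then $\sigma\circ F$ and $\sigma'\circ F$ are tame, by \eqref{eq:chain} and H\"older's inequality.
\item An average of at least $n$ conditionally independent, conditionally centered maps of moment size $\theta$ has moment size $\theta\sqrt{r/n}$, by \eqref{eq:mz}.
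\end{enumerate}

\begin{lemma}\label{lem:morrey}
A map of moment size $\theta$ has size $\theta$ with high probability.
\end{lemma}

\begin{proof}
Let $p=2rM$, $K=D^jF$ and $x\in\Ball_R$. Average the identity
\[
K(x)=K(z)-\int_0^1DK(x+t(z-x))[z-x]\,dt
\]
over $z$ in the unit ball about $x$. Since $\int_0^1t^{-r/p}dt\le2$, this gives $\norm{K(x)}\le\norm K_p+2\norm{DK}_p$, where the norms are $L^p$ averages over that ball. Passing to averages over $\Ball_{R+1}$ costs a factor $(R+1)^{r/p}\le2$. By Fubini's theorem and Markov's inequality, the average for $D^jF$ exceeds $2\theta A^{j+1}$ with probability at most $2^{-p}$. Take a union bound over $j$.
\end{proof}

\begin{lemma}\label{lem:skip}
Let $f$ be the $\rho$-linear smoothing of a map $\bar f$ with $\Lambda$-smooth coordinates, and let $n=d\ge(r/\rho)^{10}$. Then with high probability the hypotheses of Theorem~\ref{thm:smooth} hold.
\end{lemma}

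\begin{proof}
Let $G_i$ be the rows of $G$, viewed as column vectors, and let $g(u)=\sqrt r\,G^\top u/(\rho d)$. Then
\[
g(f(x))-x=\frac1d\sum_{i=1}^d\Bigl(\frac{\sqrt r}\rho\,\bar f_i(x)\,G_i+(G_iG_i^\top-I)x\Bigr).
\]
Both $x$ and $\bar f_i$ have moment size $R$, and $G_i$ has moment size $\sqrt r$. The summands are independent and centered. By the first and third rules, the average has moment size $r^{3/2}R/(\rho\sqrt n)\le n^{-1/4}$. Apply Lemma~\ref{lem:morrey}. The remaining hypotheses hold because $\norm G\le n$ with high probability.
\end{proof}

Without a skip connection, a linear map recovers the seed only up to a scalar factor that depends on $x$. The constant coordinate of $u_0$ lets us divide this factor out.

\begin{lemma}\label{lem:deepenc}
Let $f$ be a $\rho$-smoothed leaky network of constant depth $m$ with $\rho\le r^{-1/2}$. Suppose all widths lie between $n$ and $n^{O(1)}$, where $n\ge(r/\rho)^{20(m+1)}$. Then with high probability the hypotheses of Theorem~\ref{thm:smooth} hold.
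\end{lemma}

\begin{proof}
\emph{Neurons are tame.} We claim that every preactivation and activation is tame and has moment size $R$. In the first layer, preactivations are affine, with weight vectors of moment size one. In a later layer, the base weights preserve the claim by their $\ell_1$ bound. Given the earlier layers, the $j$-th derivative of the perturbation term is a Gaussian tensor with $L^p$ norm at most
\[
O(\rho\sqrt p)\Bigl(\frac1{n_{l-1}}\sum_i\norm{D^ju_{l-1,i}}^2\Bigr)^{1/2}.
\]
Since $\rho\sqrt p\le\polylog n$, this term preserves the claim too. Activations preserve it by the second rule and their linear growth. It follows that, with high probability, $f$ has size $n^{O(1)}$. It is also globally $n^{O(1)}$-Lipschitz, since its weights are polynomially bounded.

\emph{A linear map recovers the seed up to scale.} Define
\[
B_0=I_{r+1},\qquad B_l=\frac{\sqrt{n_{l-1}}}{\rho\,n_l}\,B_{l-1}G_l^\top.
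\]
By induction and Gaussian moment bounds, $\sqrt{n_l}\,B_l$ has moment size $r(\sqrt r/\rho)^l$. Writing $G_{l,i}$ for the rows of $G_l$ as column vectors,
\[
B_lu_l=\frac1{n_l}\sum_{i=1}^{n_l}\frac{\sqrt{n_{l-1}}}\rho\,u_{l,i}\,B_{l-1}G_{l,i}.
\]
The summands are independent given the earlier layers, and have moment size $r(\sqrt r/\rho)^lR$.

By Gaussian integration by parts, the conditional mean of $B_lu_l$ is $\psi_l\,B_{l-1}u_{l-1}$. Here $\psi_l(x)$ is the conditional expectation of the average of $\sigma_l'$ over the preactivations of layer $l$. It takes values in $[c,1/c]$ for $c=\Lambda^{-\Lambda}$, and it has moment size one by the second rule. By the third rule, $B_lu_l-\psi_lB_{l-1}u_{l-1}$ has moment size $(r/\rho)^{m+1}R/\sqrt n\le n^{-7/20}$.

Iterate over the layers and apply Lemma~\ref{lem:morrey}. With high probability,
\[
B_mf(x)=\bigl(\psi(x)+Z_0(x),\ \psi(x)\,x+Z_1(x)\bigr),
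\]
where $\psi=\prod_l\psi_l$ has size one and values in $[c^m,c^{-m}]$, and $Z_0,Z_1$ have size $n^{-7/20}$.

\emph{Dividing by the scale.} Let $\kappa=c^m/2$ and $\iota(t)=\kappa\sum_{i<M}(1-\kappa t)^i$, so that $t\,\iota(t)=1-(1-\kappa t)^M$. For $B_mu=(t,v)$, define $g(u)=\iota(t)\,v$. With $t=\psi+Z_0$,
\[
g(f(x))-x=\iota(t)\,(Z_1-Z_0\,x)-(1-\kappa t)^M\,x.
\]
On a complex neighborhood of constant radius of the range of $t$, we have $|1-\kappa t|\le1-\Omega(1)$. There $\iota=O(1)$ and $|1-\kappa t|^M\le1/n$. By Cauchy's estimates and \eqref{eq:chain}, these two factors have sizes $1$ and $1/n$ as functions of $x$. So $g\circ f-\id$ has size $Rn^{-7/20}=n^{-1/4}$. Finally, $\norm{B_m}\le n^{O(1)}$, so Part 3 of Fact~\ref{fact:local} gives the bound on the local norm of $g$.
\end{proof}

\section{Putting the Pieces Together: Learning Smoothed Generators}\label{sec:final}

\begin{theorem}\label{thm:poly}
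Fix $\omega\in\mathbb N$ and $a,\gamma>0$, and let $d$ be sufficiently large. Let $\bar f:\R^r\to\R^d$ be any polynomial map of degree at most $\omega$ with $\E|\bar f(x)|^2=O(d)$. With high probability over the smoothing, each of the following is learnable to error $d^{-a}$ in time $d^{O(1)}$.
\begin{enumerate}
\item The $\rho$-linear smoothing of $\bar f$, if $d\ge(r/\rho)^{2+\gamma}$.
\item The $\rho$-smoothing of $\bar f$ in degree $\omega$, if $\omega\ge3$ is odd and $(r^{(\omega+3)/2}/\rho^2)^{1+\gamma}\le d\le r^a$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:deep}
Fix $\Lambda,m,a\ge1$, and let $n$ be sufficiently large. With high probability over the smoothing, each of the following is learnable to error $n^{-a}$ in time $n^{\polylog n}$.
\begin{enumerate}
\item The $\rho$-linear smoothing of any map with $\Lambda$-smooth coordinates, if $d=n\ge(r/\rho)^{10}$.
\item Any $\rho$-smoothed leaky network of depth $m$ with all widths in $[n,n^a]$, if $\rho\le r^{-1/2}$ and $n\ge(r/\rho)^{20(m+1)}$.
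\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Lemma~\ref{lem:polyenc} supplies an encoder of degree at most three. Apply Theorem~\ref{thm:encoder}, adjusting its constants $\omega,a,\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
In both cases $r\le n^{1/10}$. Lemmas~\ref{lem:skip} and~\ref{lem:deepenc} respectively verify the hypotheses of Theorem~\ref{thm:smooth}.
\end{proof}

The same algorithm is used in all four cases. Only its parameters $k$ and $L$ change.

\end{document}
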